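# Error Bounds for Eigenvalue Inequality Systems without a Slater Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani and Ye proved that, under a Slater type condition, an inequality on a linear combination of the eigenvalues of a real symmetric pencil has a global error bound which is uniform in the constant terms. We ask how many variables a pencil of order $n$ needs to have such a bound without a Slater direction. For all weights with nonzero sum we find this number exactly, and we find the best constant for every pencil with fewer variables. For one family of weights with zero sum, arising from the sum of the $\kappa\le n/2$ largest eigenvalues, we show that the number is $\min\{n,\kappa^2\}$ up to a factor polylogarithmic in $\kappa$.

## 1. Introduction

Let $\mathcal S^n$, $n\ge2$, be the space of real symmetric matrices with scalar product $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\lambda(X)$ be the vector of eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ of $X$. Given weights $\alpha\in\mathbb R^n$ and a linear map $L(x)=\sum_{i=1}^m x_iL_i$ into $\mathcal S^n$, put $f_\alpha=\sum_i\alpha_i\lambda_i$ and consider the system

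$$f_\alpha(L(x)-B)\le c,\qquad x\in\mathbb R^m, \tag{I}$$

with solution set $S(B,c)$. We say that (I) has a *uniform error bound* if there is $a>0$ such that, for all $B\in\mathcal S^n$ and $c\in\mathbb R$, the set $S(B,c)$ is nonempty and

$$d(x,S(B,c))\le a\,[f_\alpha(L(x)-B)-c]_+\qquad\forall x\in\mathbb R^m. \tag{1}$$

The least such $a$ is denoted by $H_\alpha(L)$, which is $+\infty$ if there is none. Let $\beta$ be the nonincreasing rearrangement of $\alpha$, and put

$$\rho_\alpha(L)=\max_{\|d\|\le1}\ \sum_{i=1}^n\beta_i\,\lambda_{n+1-i}(L(d)). \tag{2}$$

We call $d$ a *Slater direction* if the sum in (2) is positive. This means that $f_\alpha$ decreases along $-L(d)$ at a rate bounded away from zero, from every starting matrix.

Uniformity in the constant terms goes back to Hoffman's theorem [13] on linear inequalities. Bounds of the form (1) were obtained for $\lambda_1$ by Deng and Hu [9], for sums of largest eigenvalues by Azé and Hiriart-Urruty [2], and for weights with positive sum by Jourani and Ye [15, Theorem 7]. In each case the hypothesis supplies a Slater direction. In particular, condition (9) of [15] makes the sum in (2) at least $\sigma\sum_i\alpha_i>0$. Hölder bounds for a fixed linear matrix inequality need no such hypothesis [18,24], but they are not our subject.

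Our question is how far the hypothesis of Jourani and Ye can be weakened if their conclusion is kept. The answer depends on the number of variables. In Section 3 we give a combinatorial formula for a threshold $M(\alpha)$. If $m<M(\alpha)$, a Slater direction is necessary and sufficient, and the best constant is $1/\rho_\alpha(L)$. If $m\ge M(\alpha)$ and $\sum_i\alpha_i\ne0$, necessity fails. The threshold is very sensitive to the order of the weights. For three of the functions treated in [15], and $n\ge4$, it is

$$+\infty\ \text{ for }\lambda_1+\lambda_2,\qquad 6\ \text{ for }\lambda_1+\lambda_3,\qquad \tbinom n2\ \text{ for }\lambda_2+\lambda_3 .$$

Two cases are known in another language. For a single eigenvalue the result amounts to Bohnenblust's theorem (see [11]) and Barvinok's rank bound [4]. For nondecreasing weights it amounts to the convexity of the real $c$-numerical range of two matrices [20], and its failure for three. Poon [21] gave a common generalization of these convexity theorems. We know of no earlier determination of the threshold for general weights.

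When $\sum_i\alpha_i\neq0$, the one-variable pencil $L(x)=xI$ has a uniform error bound. When the sum is zero, no pencil has a Slater direction. In Section 5 we study the system

$$E_\kappa(L(x)-B)-\frac\kappa n\operatorname{tr}(L(x)-B)\ge c,\qquad x\in\mathbb R^m, \tag{II}$$

where $E_\kappa=\lambda_1+\dots+\lambda_\kappa$ and $\kappa\le n/2$. After a change of sign, (II) is a system (I) with weights of zero sum. We show that a uniform error bound requires $\min\{n,\kappa^2\}$ variables, up to a factor polylogarithmic in $\kappa$. The underlying problem is to decide how many traceless quadratic forms can always be made simultaneously traceless on some $\kappa$-dimensional subspace. See [7] for the related joint $\kappa$-numerical ranges. For $\kappa=1$, see [8] for two forms, and Barvinok and Rudelson [5] for many forms satisfying a smallness condition. Our bounds hold for arbitrary traceless forms.

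## 2. Preliminaries

We collect here the notation and the published results used below. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. We write $X_+$ for the positive part of $X$, $X_V$ for its compression to a subspace $V$, and $P_V$ for the orthogonal projection onto $V$. The space of traceless symmetric operators on $V$ is $\mathcal S_0(V)$. The adjoint of $L$ is $L^*A=(\langle L_i,A\rangle)_i$.

For vectors of equal length, $u\trianglelefteq v$ means that $u_1+\dots+u_j\le v_1+\dots+v_j$ for all $j$, with equality for the total sums. *The vectors are not sorted first.* By summation by parts, this says that $\langle u,h\rangle\le\langle v,h\rangle$ for all nonincreasing $h$.

**Definition 1.** *A vector $\xi$ belongs to the Fréchet subdifferential $\hat\partial g(x)$ of a Lipschitz function $g$ if $g(x+h)\ge g(x)+\langle\xi,h\rangle-o(\|h\|)$. The limiting subdifferential $\partial g(x)$ consists of the limits of such vectors at points tending to $x$. We put*

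$$\mathcal G_\alpha=\bigcup_{X\in\mathcal S^n}\hat\partial f_\alpha(X),\qquad \mathcal P_\alpha=\{A\in\mathcal S^n:\lambda(A)\trianglelefteq\beta\}.$$

The set $\mathcal P_\alpha$ is the convex hull of the matrices with spectrum $\beta$. The sum in (2) is the minimum of $\langle A,L(d)\rangle$ over this set, so

$$\rho_\alpha(L)=d(0,L^*\mathcal P_\alpha). \tag{3}$$

**Theorem 1.** [26, Theorem 2.2] *Let $g:\mathbb R^m\to\mathbb R$ be Lipschitz and $a>0$. If $\|\xi\|\ge1/a$ whenever $g(x)>0$ and $\xi\in\partial g(x)$, then $S=\{g\le0\}$ is nonempty and $d(x,S)\le a\,g(x)_+$ for all $x$.*

**Theorem 2** (Hopf [14]). *If a symmetric bilinear map $\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ is nonzero on every pair of nonzero vectors, then $p\le2$.*

**Theorem 3** (Davis–Kahan, see [6, VII.3.1]). *Let $\Pi,\Pi'$ be spectral projections of $X,X'\in\mathcal S^n$ for opposite half-lines at distance $\gamma>0$. Then $\|\Pi'\Pi\|_{\rm op}\le\|X-X'\|_{\rm op}/\gamma$.*

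**Theorem 4.** *Let $g$ be a standard Gaussian vector. There are absolute constants $c_0,C_0>0$ for which the following hold.*

(i) [25, Theorem 4.1.1] *For $Q_i\in\mathcal S^n$, $\ (\mathbb E\|\sum g_iQ_i\|_{\rm op})^2\le2\log(2n)\,\|\sum Q_i^2\|_{\rm op}$.*

(ii) (Dual Sudakov inequality [16, Section 3.3]) *For a seminorm $\nu$, a Euclidean ball of radius $R$ is covered by at most $\exp(C_0(R\,\mathbb E\nu(g)/r)^2)$ $\nu$-balls of radius $r$.*

(iii) (Hanson–Wright inequality [22]) *For a nonzero square matrix $Q$ and $t>0$,*
$$\mathbb P(|g^\top Qg-\operatorname{tr}Q|> t)\le2\exp\big(-c_0\min\{t^2/\|Q\|^2,\ t/\|Q\|_{\rm op}\}\big).$$

The next proposition is routine, given the subdifferential calculus of Lewis [17]. Its upper bound on $H_\alpha(L)$ follows the method of [15].

**Proposition 1.** (i) *A matrix belongs to $\mathcal G_\alpha$ if and only if its eigenvalues can be listed as a vector $\mu$, and $\{1,\dots,n\}$ split into intervals $J$, so that*

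$$\mu_J\text{ is nonincreasing and }\mu_J\trianglelefteq\alpha_J\quad\text{for each }J. \tag{4}$$

*In particular $\mathcal G_\alpha$ is a compact subset of $\mathcal P_\alpha$.*

(ii) *$H_\alpha(L)=1/d(0,L^*\mathcal G_\alpha)\le1/\rho_\alpha(L)$, where $1/0=+\infty$.*

*Proof.* (i) Let $X$ have eigenspaces $V_t$, whose eigenvalues occupy the intervals of indices $J_t$. By [12], the directional derivative is $f_\alpha'(X;Z)=\sum_t f_{\alpha_{J_t}}(Z_{V_t})$. Hence $A\in\hat\partial f_\alpha(X)$ if and only if $A=\bigoplus A_t$, with $A_t$ acting on $V_t$ and $\langle A_t,\cdot\rangle\le f_{\alpha_{J_t}}$. Maximizing over orthogonal conjugates turns the last condition into $\lambda(A_t)\trianglelefteq\alpha_{J_t}$. This proves the description. Condition (4) is closed, and it implies that $\alpha$ majorizes $\mu$.

(ii) By compactness, $\mathcal G_\alpha$ contains all limiting subgradients of $f_\alpha$. By the chain rule [15, Proposition 1], those of $x\mapsto f_\alpha(L(x)-B)$ lie in $L^*\mathcal G_\alpha$. Theorem 1 gives $H_\alpha(L)\le1/d(0,L^*\mathcal G_\alpha)$.

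Conversely, assume a uniform error bound with constant $a$, and let $A\in\hat\partial f_\alpha(X)$. For $B=-X$ and $c=f_\alpha(X)-t$, $t>0$, there is a solution $x_t$ with $\|x_t\|\le at$. Then $-t\ge\langle L^*A,x_t\rangle-o(t)$ as $t\downarrow0$, so $a\|L^*A\|\ge1$. The last inequality follows from (i) and (3). ■

## 3. Eigenvalue inequality systems with general weights

A *cut* $\pi$ of $\beta$ is a partition of $\{1,\dots,n\}$ into successive intervals $I_1,\dots,I_p$, called pieces, such that $\beta$ is nonconstant on every piece with more than one element. Its *cost* is

$$|\pi|=\sum_{t=1}^p\left[\binom{|I_t|+1}2-1\right].$$

The cut *fits* $\alpha$ if the words $\beta_{I_1},\dots,\beta_{I_p}$ can be concatenated in some order to give $\alpha$.

If $\alpha$ is nonincreasing, every cut fits, and we put $M(\alpha)=+\infty$. Otherwise the cut with one piece does not fit, and we put

$$D(\alpha)=\min\{|\pi|:\pi\text{ does not fit }\alpha\},\qquad M(\alpha)=\min\left\{D(\alpha)+1,\ \binom{n+1}2-1\right\}.$$

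**Theorem 5.** (i) *If $m<M(\alpha)$, then $L^*\mathcal G_\alpha=L^*\mathcal P_\alpha$ for every $L:\mathbb R^m\to\mathcal S^n$. Hence $H_\alpha(L)=1/\rho_\alpha(L)$, and* (I) *has a uniform error bound if and only if it has a Slater direction.*

(ii) *If $m\ge M(\alpha)$ and $\sum_i\alpha_i\ne0$, there is $L:\mathbb R^m\to\mathcal S^n$ for which* (I) *has a uniform error bound and no Slater direction.*

As in the rank bounds of Pataki [19] and Barvinok [4], we use an extreme point argument and gain the last variable by topology. We need three lemmas.

For a cut $\pi$ and an orthogonal decomposition $V=(V_1,\dots,V_p)$ of $\mathbb R^n$ with $\dim V_t=|I_t|$, put

$$\mathcal F(\pi,V)=\Big\{\bigoplus_t A_t:\ A_t\text{ symmetric on }V_t,\ \lambda(A_t)\trianglelefteq\beta_{I_t}\Big\},\qquad \mathcal T(\pi,V)=\bigoplus_t\mathcal S_0(V_t).$$

Note that $\dim\mathcal T(\pi,V)=|\pi|$. The first lemma is the known description of the faces of $\mathcal P_\alpha$ (see [23]).

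**Lemma 1.** *The set $\mathcal F(\pi,V)$ is the face of $\mathcal P_\alpha$ on which $\langle Y,\cdot\rangle$ is maximal, where $Y=\sum_{t<p}P_{V_1\oplus\dots\oplus V_t}$. Its affine hull is a translate of $\mathcal T(\pi,V)$. Every point of $\mathcal P_\alpha$ lies in the relative interior of such a face.*

*Proof.* For $A\in\mathcal P_\alpha$, Ky Fan's inequality bounds the trace of $A$ on $V_1\oplus\dots\oplus V_t$ by the sum of $\beta$ over $I_1\cup\dots\cup I_t$. Equality forces this subspace to be invariant and to carry the largest eigenvalues of $A$. So equality holds for all $t$ exactly on $\mathcal F(\pi,V)$.

Since $\beta$ is nonconstant on each piece of length at least two, scalar blocks $A_t$ satisfy all the proper partial sum inequalities strictly. This gives the affine hull. For the last assertion, cut at every index where the partial sums of $\lambda(A)$ and $\beta$ agree, and let the corresponding eigenvectors span the $V_t$. ■

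**Lemma 2.** *$\mathcal F(\pi,V)\subset\mathcal G_\alpha$ if and only if $\pi$ fits $\alpha$.*

*Proof.* If $\pi$ fits, put $\lambda(A_t)$ in the place which $\beta_{I_t}$ occupies in $\alpha$. This gives (4).

Conversely, assume the inclusion, and work in an orthonormal basis adapted to $V$. The vectors $\delta$ with $\operatorname{Diag}(\beta+\delta)\in\mathcal F(\pi,V)$ form a set with nonempty interior in the space of vectors having zero sum on each piece. We can therefore choose such a $\delta$ for which $\sum_{i\in K}\delta_i=0$ only when $K$ is a union of pieces.

The matrices $\operatorname{Diag}(\beta+\varepsilon\delta)$, $0<\varepsilon\le1$, lie in $\mathcal G_\alpha$. Along a sequence $\varepsilon\to0$, condition (4) holds with fixed intervals $J$ and with $\mu_j=\beta_{\sigma(j)}+\varepsilon\delta_{\sigma(j)}$ for a fixed permutation $\sigma$. The limit $\mu^0$ also satisfies (4), whence $\|\mu^0\|^2\le\langle\alpha,\mu^0\rangle$. Since $\|\mu^0\|=\|\alpha\|$, we get $\mu^0=\alpha$.

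Equality of the total sums in (4) now gives $\sum_{i\in\sigma(J)}\delta_i=0$, so each $\sigma(J)$ is a union of pieces. The word $\alpha_J=\mu^0_J$ lists the entries of these pieces in nonincreasing order, and is therefore their concatenation. ■

**Lemma 3.** *Let $r\ge2$ and $s\ge1$. Every subspace $\mathcal K\subset\mathcal S_0(\mathbb R^{r+s})$ of dimension $rs+1$ contains a nonzero matrix having $s$ eigenvalues with zero sum.*

*Proof.* Suppose not. If $s=1$, all nonzero matrices in $\mathcal K$ are invertible. For a basis $Z_1,\dots,Z_{r+1}$ of $\mathcal K$ and $v\ne0$, the vectors $Z_iv$ then form a basis of $\mathbb R^{r+1}$. The map $(u,v)\mapsto(u^\top Z_iv)_i$ contradicts Theorem 2.

Let $s\ge2$. For each set $J$ of $s$ indices, $\phi_J=\sum_{j\in J}\lambda_j$ has constant nonzero sign on the connected set $\mathcal K\setminus\{0\}$. Put $J'=\{r+s+1-j:j\in J\}$. Since $\phi_J(-Z)=-\phi_{J'}(Z)$, the signs of $\phi_J$ and $\phi_{J'}$ are opposite. In particular no $J$ satisfies $J=J'$, so $r+s=2h$ is even and $s$ is odd.

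Take $J=J_0\cup\{h\}$, where $J_0=J_0'$ has $s-1$ elements and omits $h$ and $h+1$. Then $\lambda_h-\lambda_{h+1}=\phi_J-\phi_{J'}$ does not vanish on $\mathcal K\setminus\{0\}$. For a fixed $v\neq0$, the continuous map

$$Z\mapsto\Big(Z-\tfrac12\big(\lambda_h(Z)+\lambda_{h+1}(Z)\big)I\Big)v$$

is therefore odd and has no zero on the unit sphere of $\mathcal K$. The Borsuk–Ulam theorem gives $rs+1\le r+s$, which is false. ■

*Proof of Theorem 5.* (i) If $\alpha$ is nonincreasing, then $\mathcal G_\alpha=\mathcal P_\alpha$. Otherwise suppose that $y\in L^*\mathcal P_\alpha\setminus L^*\mathcal G_\alpha$. Let $A$ be an extreme point of $\mathcal C=\{A\in\mathcal P_\alpha:L^*A=y\}$, lying in the relative interior of $\mathcal F(\pi,V)$.

By extremality, $L^*$ is injective on $\mathcal T(\pi,V)$. By Lemma 2, $\pi$ does not fit. Thus $D(\alpha)\le|\pi|\le m<M(\alpha)$. It follows that $m=|\pi|=D(\alpha)$ and that $\pi$ has at least two pieces.

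Let $\Omega$ be the set of $U\in SO(n)$ for which $\mathcal F(\pi,UV)$ meets $\mathcal C$. It is closed and nonempty. The relative boundary of $\mathcal F(\pi,UV)$ is a union of faces of dimension less than $D(\alpha)$. By Lemmas 1 and 2 it lies in $\mathcal G_\alpha$, so it misses $\mathcal C$.

For $U\in\Omega$, the map $L^*$ is consequently injective on $\mathcal T(\pi,UV)$, since otherwise we could move inside $\mathcal C$ to that boundary. So $L^*A=y$ is a square nonsingular system on the affine hull of $\mathcal F(\pi,UV)$, and its solution is a relative interior point. This persists under small changes of $U$. Hence $\Omega$ is open, and $\Omega=SO(n)$. We conclude that

$$L^*\text{ is injective on }\mathcal T(\pi,V')\text{ for every decomposition }V'. \tag{5}$$

Since $\pi$ does not fit, it has a piece of length $r\ge2$. Choose another piece, of length $s\geq1$. Let $V_0$ be the sum of their two subspaces, and let $\mathcal T'$ be the sum of the $\mathcal S_0(V_t)$ over the remaining pieces. The space $\{Z\in\mathcal S_0(V_0):L^*Z\in L^*\mathcal T'\}$ has dimension at least

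$$\binom{r+s+1}2-1-(m-\dim\mathcal T')=rs+1.$$

By Lemma 3 it contains a nonzero $Z$ which is the direct sum of traceless blocks of orders $r$ and $s$, for some orthogonal splitting of $V_0$. Take $Z'\in\mathcal T'$ with $L^*Z'=L^*Z$. Then $Z-Z'$ contradicts (5). So $L^*\mathcal G_\alpha=L^*\mathcal P_\alpha$, and the rest follows from (3) and Proposition 1.

(ii) Take a cut $\pi$ of cost $D(\alpha)$ which does not fit, and choose $A_0\in\mathcal F(\pi,V)\setminus\mathcal G_\alpha$. Take a basis of $\mathcal T(\pi,V)$ and, if $\pi$ has more than one piece, add the matrix $Y$ of Lemma 1. This gives $M(\alpha)$ matrices $Q_i$. By Lemma 1, $A_0$ is the only $A\in\mathcal P_\alpha$ with $\langle Q_i,A\rangle=\langle Q_i,A_0\rangle$ for all $i$. Put

$$L_i=Q_i-\frac{\langle Q_i,A_0\rangle}{\sum_j\alpha_j}\,I\quad(i\le M(\alpha)),\qquad L_i=0\quad(i>M(\alpha)).$$

Then $\mathcal P_\alpha\cap\ker L^*=\{A_0\}$. Hence $\rho_\alpha(L)=0$, while $H_\alpha(L)<\infty$ by Proposition 1. ■

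## 4. Inequality systems involving one or two eigenvalues

We now evaluate the threshold for the functions in Theorems 10 and 11 of [15]. Part (i) below recovers Bohnenblust's number.

**Corollary 1.** *Let $n\ge3$.*

(i) *For $f_\alpha=\lambda_k$, the threshold is $+\infty$ if $k=1$, is $\binom{n+1}2-1$ if $k=2$, and is $\binom{n-k+3}2$ if $k\ge3$.*

(ii) *For $f_\alpha=\lambda_k+\lambda_{k+1}$, it is $+\infty$ if $k=1$ and $\binom{n-k+2}2$ if $k\ge2$.*

(iii) *For $f_\alpha=\lambda_k+\lambda_l$ with $l\ge k+2$, it is $5$ if $n=3$ and $6$ if $n\ge4$.*

*Proof.* For weights in $\{0,1\}$, a cut has at most one piece of length greater than one. Its word is $1^a0^b$ with $a,b\ge1$, and the cut fits exactly when this word occurs in consecutive positions of $\alpha$. When $\alpha\ne\beta$, a shortest such word occurring in $\beta$ but not in $\alpha$ is $1\,0^{n-k+1}$ in (i), $1\,0^{n-k}$ in (ii), and $110$ in (iii). ■

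**Example.** Let $f_\alpha=\lambda_1+\lambda_3$ and $n\ge4$. Consider the pencil in six variables

$$L(Z,t)=Z\oplus tI_{n-3},\qquad Z\in\mathcal S_0(\mathbb R^3),\ t\in\mathbb R.$$

Here $\mathcal P_\alpha\cap\ker L^*=\{\frac23I_3\oplus0\}$. This matrix violates (4) on the first interval $J$. Indeed, $|J|\le2$ would require some of its eigenvalues to sum to $1$, and $|J|\ge3$ would give $\mu_1+\mu_2=\frac43>1$. So the system has a uniform error bound and no Slater direction.

**Remark.** Cuts with several long pieces are needed in general. For $\alpha=(2,3,2,1)$, the cheapest cut which does not fit is $32\,|\,21$, so $M(\alpha)=5$.

## 5. Eigenvalue inequality systems with weights of zero sum

Let $N(\kappa,n)$ be the least $m$ for which some system (II) has a uniform error bound.

**Theorem 6.** *Let $1\le\kappa\le n/2$.*

(i) *$N(\kappa,n)\le\min\{n,\binom{\kappa+2}2\}$.*

(ii) *If $n\ge(\kappa+1)^5$, then $N(\kappa,n)=\binom{\kappa+2}2$.*

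(iii) *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that*

$$N(\kappa,n)>\min\left\{(1-\varepsilon)(n-\kappa),\ \frac{c_\varepsilon\,\kappa^2}{\log^5(\kappa+1)}\right\}.$$

*In particular $N(\kappa,n)/n\to1$ as $n\to\infty$ if $\kappa\ge\sqrt n\log^3n$ and $\kappa=o(n)$.*

Written in the form (I), system (II) has nondecreasing weights. For such weights (4) forces $\mu=\alpha$, so $\mathcal G_\alpha$ consists of the matrices $\frac\kappa nI-P$, with $P$ an orthogonal projection of rank $\kappa$. Only the traceless parts of the $L_i$ matter. By Proposition 1, *$m<N(\kappa,n)$ if and only if any $m$ traceless matrices in $\mathcal S^n$ are orthogonal to a common projection of rank $\kappa$.*

For (iii) we shall obtain this projection from Brouwer's theorem. This requires a projection $P(W)$ which depends continuously on $W$ in a ball of the span of the given matrices, and satisfies $\langle W,P(W)\rangle>0$ on the boundary. Lemma 4 shows that a generic choice can be improved to such a projection, provided it is not orthogonal to the top of the spectrum of $W$. Lemmas 5 and 6 secure that proviso.

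Fix a subspace $\mathcal L\subset\mathcal S_0(\mathbb R^n)$ of dimension $m\ge1$, and put

$$\mathcal B=\{W\in\mathcal L:\operatorname{tr}W_+\le1\},\qquad\Sigma=\{W\in\mathcal L:\operatorname{tr}W_+=1\},\qquad \ell=\lceil\log_2(2n)\rceil .$$

On $\mathcal L$, the function $\operatorname{tr}W_+$ is half the trace norm. Put $\eta=\varepsilon/5$. For any symmetric operator $W$, define $\tau(W)$ and $R(W)$ by

$$R(W)=(W-\tau(W)I)_+,\qquad\operatorname{tr}R(W)=\eta .$$

By Weyl's inequality, $\tau$ is $1$-Lipschitz for the operator norm.

**Lemma 4.** *Let $2/\varepsilon\le\kappa\le n/2$, $m\le(1-\varepsilon)(n-\kappa)$ and $W\in\Sigma$. If indices $i_1<\dots<i_\kappa$ satisfy $\sum_t(i_t-t)\le m$ and $\lambda_{i_1}(W)>\tau(W)$, then $\sum_t\lambda_{i_t}(W)>0$.*

*Proof.* For $1\le j<n$ put $g_j=\lambda_j(W)-\lambda_{j+1}(W)$ and $a_j=\#\{t:i_t\le j\}$. Since $W$ is traceless,

$$\sum_t\lambda_{i_t}(W)=\sum_jg_j\Big(a_j-\frac{j\kappa}n\Big). \tag{6}$$

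Suppose $1\le a_j\le\kappa-1$. For $t>a_j$ we have $i_t-t\ge j-a_j$, so $(j-a_j)(\kappa-a_j)\le m$. Using $a_j(\kappa-a_j)\ge\kappa-1$ and $(1-\varepsilon)\frac\kappa{\kappa-1}\le1-\frac\varepsilon2$, we get

$$\frac{j\kappa}n\le a_j\Big(\frac\kappa n+\frac mn\cdot\frac\kappa{\kappa-1}\Big)\le\Big(1-\frac\varepsilon4\Big)a_j .$$

Hence $a_j-\frac{j\kappa}n\ge\frac\varepsilon4\cdot\frac\kappa n\cdot\frac{j(n-j)}n$. This inequality also holds when $a_j=\kappa$. So (6) is at least $\frac\kappa n(\frac\varepsilon4v-u)$, where

$$u=\sum_{j<i_1}jg_j=\operatorname{tr}(W-\lambda_{i_1}(W)I)_+<\frac\varepsilon5,\qquad v=\sum_{j\ge i_1}g_j\frac{j(n-j)}n .$$

Write $W=\sum_jg_j(P_j-\frac jnI)$, where $P_j$ projects onto the first $j$ eigenvectors. The triangle inequality gives $1=\operatorname{tr}W_+\le u+v$. Thus $v>\frac45$ and $\frac\varepsilon4v>u$. ■

The matrix $\sum Q_i^2$ in the next proof also governs the criterion of [5]. Discarding a few large eigendirections before using a Gaussian matrix inequality is a device familiar from discrepancy theory (see e.g. [3]).

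**Lemma 5.** *Let $h\ge0$ and $p\ge1$ be integers with $hp<n$. There is a subspace $F\subset\mathbb R^n$ of codimension at most $hp$ such that, for each $0\le j\le p$, the set $\Sigma$ is a union of at most $\exp(C2^jm\ell/(h+1))$ sets on each of which $\|W_F-W'_F\|_{\rm op}\le2^{1-j}$. Here $C$ is an absolute constant.*

*Proof.* We construct $\mathbb R^n=F_0\supset F_1\supset\cdots$, losing $h$ dimensions at each step, so that $F_j$ has the required covering at level $j$. Compression does not increase norms, so $F=F_p$ will serve for all levels. At level $0$ one set suffices.

Given $F_j$, let $(Q_i)$ be an orthonormal basis of $\mathcal L_j=\{W_{F_j}:W\in\mathcal L\}$. The operator $\sum Q_i^2$ has trace at most $m$. Let $F_{j+1}$ be the orthogonal complement in $F_j$ of its first $h$ eigenvectors. Then

$$\sum_i\big((Q_i)_{F_{j+1}}\big)^2\preceq\Big(\sum_iQ_i^2\Big)_{F_{j+1}}\preceq\frac m{h+1}I .$$

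By Theorem 4(i), the seminorm $\nu(Z)=\|Z_{F_{j+1}}\|_{\rm op}$ on $\mathcal L_j$ satisfies $(\mathbb E\nu(g))^2\le2m\ell/(h+1)$.

Within one set of level $j$, the differences $W_{F_j}-W'_{F_j}$ have operator norm at most $2^{1-j}$ and trace norm at most $4$. Their squared Frobenius norm is thus at most $2^{3-j}$. Theorem 4(ii), with $r=2^{-j-1}$, divides this set into at most $\exp(C2^jm\ell/(h+1))$ sets of level $j+1$, where $C=64C_0$. Multiplying by the number of sets of level $j$ completes the induction. ■

**Lemma 6.** *There is $c'_\varepsilon>0$ such that, if $\kappa\le n/2$ and $m\le c'_\varepsilon\kappa^2/\ell^5$, then some continuous map $G:\Sigma\to\mathbb R^{n\times\kappa}$ satisfies $R(W)G(W)\ne0$ for all $W\in\Sigma$.*

*Proof.* Below, $C_\varepsilon$ denotes constants depending only on $\varepsilon$. Put $\delta=1/(13\ell)$, and let $b$ be the least integer with $2^{2-b}<\delta\eta$. Then $2^b\le C_\varepsilon\ell$. Apply Lemma 5 with $p=\ell+b\le C_\varepsilon\ell$ and $h=\lfloor\kappa/(2p)\rfloor$. We obtain $F$ of codimension at most $\kappa/2$.

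Put $q=\lfloor\kappa/(2\ell)\rfloor$. Since $m\ge1$, taking $c'_\varepsilon$ small makes $\kappa/\ell^2$ as large as we wish. In particular we may assume $q\ge\kappa/(4\ell)$.

*Step 1: reduction to one scale.* Let the first columns of $G$ be a fixed basis of $F^\perp$. These settle every $W$ outside the compact set

$$\Sigma_0=\{W\in\Sigma:\operatorname{range}R(W)\subset F\}.$$

For $1\le i\le\ell$ put $\theta_i=\eta2^{-i}$. Let $\Sigma_i$ be the compact set of $W\in\Sigma_0$ for which at least $2^i/(4\ell)$ eigenvalues of $R(W)$ are $\ge\theta_i$.

The sets $\Sigma_1,\dots,\Sigma_\ell$ cover $\Sigma_0$. Indeed, the eigenvalues of $R(W)$ not exceeding $\theta_\ell$ sum to at most $\eta/2$, so those in some interval $(\theta_i,2\theta_i]$ sum to at least $\eta/(2\ell)$.

It suffices to construct continuous maps $G_i:\Sigma_i\to\mathbb R^{n\times q}$ with $R(W)G_i(W)\ne0$. We then extend them to $\Sigma$ by Tietze's theorem, use them as $\ell q\le\kappa/2$ further columns of $G$, and set any remaining columns to zero.

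*Step 2: a net.* Fix $i$ with $\Sigma_i\neq\emptyset$, and write $\theta=\theta_i$. For $W\in\Sigma_0$ put $X(W)=(W-\tau(W)I)_F$. The positive eigenspace of $W-\tau(W)I$ lies in $F$. Therefore $X(W)_+=R(W)_F$ and $\tau(W_F)=\tau(W)$, which gives

$$\|X(W)-X(W')\|_{\rm op}\le2\|W_F-W'_F\|_{\rm op}\qquad(W,W'\in\Sigma_0).$$

The covering of level $i+b$ thus provides points $X_1,\dots,X_K$ of $X(\Sigma_i)$ whose open balls of radius $\delta\theta$, in operator norm, cover $X(\Sigma_i)$, with

$$\log K\le C_\varepsilon2^im\ell^3/\kappa\le C_\varepsilon c'_\varepsilon\,2^i\kappa/\ell^2. \tag{7}$$

Let $\Pi_t$ and $\Pi_t^+$ be the spectral projections of $X_t$ for $[\theta/2,\infty)$ and $[\theta,\infty)$. Then $\operatorname{rank}\Pi_t\le2^{i+1}$ and $\operatorname{rank}\Pi_t^+\ge2^i/(4\ell)$. Call $s,t$ *neighbours* if $\|X_s-X_t\|_{\rm op}<2\delta\theta$, allowing $s=t$. For neighbours, Theorem 3 gives $\|(I-\Pi_t)\Pi_s^+\|_{\rm op}\le4\delta\le\frac12$. Hence

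$$\frac{2^i}{6\ell}\le\frac34\operatorname{rank}\Pi_s^+\le\operatorname{tr}(\Pi_s\Pi_t)\le2^{i+1}.$$

*Step 3: Gaussian columns.* Let $\Gamma$ have $q$ independent standard Gaussian columns in $F$. The quadratic form $\langle\Pi_s\Gamma,\Pi_t\Gamma\rangle$ has matrix $I_q\otimes\Pi_s\Pi_t$. This matrix has operator norm at most $1$, and its trace and squared Frobenius norm both equal $q\operatorname{tr}(\Pi_s\Pi_t)$.

By Theorem 4(iii), for neighbours the form differs from its mean by more than half the mean with probability at most $2\exp(-c_12^i\kappa/\ell^2)$, where $c_1>0$ is absolute. By (7), the sum of these probabilities is less than $1$ when $c'_\varepsilon$ is small. So we can fix $\Gamma$ with

$$\frac{q2^i}{12\ell}\le\langle\Pi_s\Gamma,\Pi_t\Gamma\rangle\le3q2^i\qquad\text{for all neighbours }s,t. \tag{8}$$

Take a partition of unity $(\varphi_t)$ subordinate to the balls, and put

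$$G_i(W)=\sum_t\varphi_t(X(W))\,\Pi_t\Gamma .$$

Any two indices active at $W$ are neighbours, so (8) gives $\|G_i(W)\|^2\ge q2^i/(12\ell)$. Let $\Pi^-$ be the spectral projection of $X(W)$ for $(-\infty,0]$. For active $t$, Theorem 3 gives $\|\Pi^-\Pi_t\|_{\rm op}\le2\delta$. Hence

$$\|\Pi^-G_i(W)\|^2\le12\delta^2q2^i<\|G_i(W)\|^2 .$$

Thus $X(W)_+G_i(W)\ne0$, which means that $R(W)G_i(W)\ne0$. ■

*Proof of Theorem 6.* (i) For a projection $P$ of rank $\kappa$, each entry of $P-\frac\kappa nI$ is the scalar product of $P$ with a fixed traceless matrix. The $n$ entries of the first column cannot all vanish, because $\kappa/n$ is not an eigenvalue of $P$. The $\binom{\kappa+2}2$ entries defining a principal block of order $\kappa+1$ cannot all vanish, because $P$ has rank $\kappa$.

(ii) Let $L_1,\dots,L_m$ be traceless, with $m=\binom{\kappa+2}2-1$. Put $h=2m+2\kappa+1$, so that $\kappa(m+1)h\le(\kappa+1)^5\le n$. The compact convex set $\mathcal C=\{L^*A:A\succeq0,\ \operatorname{tr}A=1\}$ contains $0$. We first find $\omega\in\mathcal C$ with

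$$-(\kappa-1)\omega\in\mathcal C,\qquad\langle w,\omega\rangle\le\lambda_h(L(w))\quad\forall w\in\mathbb R^m. \tag{9}$$

As in the proof of the centerpoint theorem, Helly's theorem lets us consider only $m+1$ vectors $w$. Let $V$ be spanned by the first $h-1$ eigenvectors of each of the corresponding $L(w)$, and put $e=\dim V<n/\kappa$. Then

$$\omega=\frac{L^*(I-P_V)}{n-e}=-\frac e{n-e}L^*\Big(\frac{P_V}e\Big)$$

has the required properties. This proves (9).

Next, every subspace $F$ of codimension at most $m+2\kappa-1$ contains a unit vector $u$ with $L^*(uu^\top)=\omega$. We use an index argument of the type introduced by Agrachev [1]. Choose a unit vector $u\in F$ minimizing the norm of $w=\omega-L^*(uu^\top)$, and suppose $w\ne0$. By a dimension count, the span of the first $h$ eigenvectors of $L(w)$ contains a unit vector $z\in F$ orthogonal to $u,L_1u,\dots,L_mu$. By (9),

$$\langle w,L^*(zz^\top-uu^\top)\rangle\ge\|w\|^2 .$$

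Replacing $u$ by $\sqrt{1-t}\,u+\sqrt t\,z$ changes $w$ to $w-tL^*(zz^\top-uu^\top)$. This is shorter for small $t>0$, a contradiction.

Now apply Theorem 5(i) to $f_\alpha=\lambda_{n-\kappa+1}$, whose threshold is $m+1$ by Corollary 1. Here $L^*\mathcal P_\alpha=\mathcal C$, and by (4) the elements of $\mathcal G_\alpha$ have rank at most $\kappa$. Therefore

$$-(\kappa-1)\omega=\sum_{i=1}^\kappa\mu_iL^*(v_iv_i^\top),$$

with orthonormal $v_i$, $\mu_i\ge0$ and $\sum\mu_i=1$. Choose successively unit vectors $u_i$ with $L^*(u_iu_i^\top)=\omega$, orthogonal to all the $v_j$, to the earlier $u_j$, and to $L_1v_i,\dots,L_mv_i$. The vectors $\sqrt{\mu_i}\,v_i+\sqrt{1-\mu_i}\,u_i$ are orthonormal. The projection $P$ onto their span satisfies $L^*P=-(\kappa-1)\omega+(\kappa-1)\omega=0$.

(iii) By (ii), taking $c_\varepsilon$ small, we may assume $n<(\kappa+1)^5$. Then $\ell$ is at most an absolute multiple of $\log(\kappa+1)$. Let $\mathcal L$ have dimension $m\ge1$ not exceeding the stated minimum. For small $c_\varepsilon$, the hypotheses of Lemmas 4 and 6 on $\kappa$ and $m$ hold. By compactness and the Weierstrass theorem, we may take the map $G$ of Lemma 6 to be a polynomial map on $\mathcal L$.

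For $W\in\Sigma$ choose an orthonormal eigenbasis, ordered as $\lambda(W)$, which depends semialgebraically on $W$. Continuity is not needed. (See [10] for such choices and for the dimension counts below.) Write an $n\times\kappa$ matrix of rank $\kappa$ in this basis, and let $i_t$ be the least $j$ for which its first $j$ rows have rank $t$.

Counting row by row, the matrices with given $i_1<\dots<i_\kappa$ form a set of codimension $\sum_t(i_t-t)$. The matrices of rank less than $\kappa$ form a set of codimension $n-\kappa+1>m$. Since $\dim\Sigma=m-1$ and $\dim\mathcal B=m$, for all constant matrices $G_0$ outside a semialgebraic set of dimension less than $n\kappa$, the matrix $G(W)+G_0$

- has rank $\kappa$ for every $W\in\mathcal B$, and
- satisfies $\sum_t(i_t-t)<m$ for every $W\in\Sigma$.

Replace $G$ by $G+G_0$, with such a $G_0$ so small that $R(W)G(W)\ne0$ still holds on $\Sigma$. This condition says that $\lambda_{i_1}(W)>\tau(W)$. By Lemma 4, $\sum_t\lambda_{i_t}(W)>0$ on $\Sigma$.

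For $T\ge0$ let $P_T(W)$ be the projection onto the range of $e^{TW}G(W)$. It has rank $\kappa$ and is continuous on $\mathcal B$. For $W\in\Sigma$, the Cauchy–Binet formula gives

$$\langle W,P_T(W)\rangle=\frac12\frac d{dT}\log\det\big(G^\top e^{2TW}G\big)=\frac12\frac d{dT}\log\sum_{|J|=\kappa}\Delta_J^2\exp\Big(2T\sum_{j\in J}\lambda_j(W)\Big),$$

where the $\Delta_J$ are the maximal minors of $G(W)$ in the eigenbasis. The logarithm is convex in $T$, and $\Delta_{\{i_1,\dots,i_\kappa\}}\ne0$. So $\langle W,P_T(W)\rangle$ is nondecreasing in $T$ and has a positive limit. By compactness, a single $T$ makes it positive on all of $\Sigma$.

Let $\Psi(W)$ be the orthogonal projection of $P_T(W)$ onto $\mathcal L$. If $\Psi$ had no zero on $\mathcal B$, the map $W\mapsto-\Psi(W)/\operatorname{tr}\Psi(W)_+$ would send $\mathcal B$ continuously into $\Sigma$. By Brouwer's theorem it would have a fixed point $W\in\Sigma$. There $\langle W,P_T(W)\rangle=\langle W,\Psi(W)\rangle<0$, a contradiction. Hence some $P_T(W)$ is orthogonal to $\mathcal L$, which proves the lower bound. The final assertion follows from this bound and (i). ■
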